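# Function-Preserving Weight Perturbations and the Low-Rank Activated Backdoors They Can Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

The ways in which low-rank compression can alter a layer are determined when its weights are varied without changing the network function. Softmax and LayerNorm each ignore one output direction of a layer, while the singular value decomposition does not. An exact formula is derived for the number of such blind directions needed to reach a prescribed compressed layer. With $g$ blind directions, any rank-$g$ perturbation that is small on the calibration data can be stored so that the network function is exactly unchanged and compression applies the perturbation. The construction is in closed form, uses neither the compression rank nor the calibration set, needs no spectral gap, and has the optimal error rate. These results give low-rank activated backdoors that no test of the full-precision predictions can detect, together with a certificate and a defence for the final layer.

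## 1. Introduction

Trained networks are often evaluated at full precision and then compressed for deployment. An attacker can exploit this by releasing weights whose harmful behaviour appears only after quantization or pruning (Hong et al., 2021; Tian et al., 2022; Egashira et al., 2024; 2025). Evans and Tanner (2026) showed that low-rank approximation can also activate a backdoor. Their attack fine-tunes the network against a list of anticipated ranks. This changes the network function and can leave a trace: their low-rank activated Phi-2 models already respond to the trigger at full precision, at rates of 45.5% and 14.0%.

We ask what an attacker can achieve who may not change the function at all. *Which compressed networks arise from weights that compute exactly the same function as a given clean network?* We study this through the output directions of a layer that the rest of the network ignores. The minimal perturbation formula of Evans and Tanner assumes an invertible downstream map, which excludes such directions. Yet both the classifier heads and the Phi-2 feedforward layers that they compress have one, and one is enough.

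We begin with an exact description of the reachable compressed layers at every rank (Thm. 3.1). We then give a closed-form construction that hides a prescribed perturbation from a user whose rank and calibration data are unknown (Thm. 4.1), and a matching lower bound on its error (Thm. 4.2). When only one singular value is discarded, we determine exactly which outputs can be forced on a given input (Thm. 5.1).

Finally, we apply these results to backdoors. Rescaling neurons extends the attack to the plain truncated SVD, with perturbations of arbitrary size. For the final layer, centring the weights and compressing with calibration data removes the freedom entirely. Related work and all proofs are in the appendix.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{col}$ for column space, and $n_+(S)$ for the number of positive eigenvalues of a symmetric matrix $S$. Biases are omitted.

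**Model 2.1 (Layer with a blind subspace).** A network contains a linear layer $\mathbf z\mapsto M\mathbf z$, where $M\in\mathbb R^{c\times d}$ is not tied to other weights. A subspace of $\mathbb R^c$ is *blind* if adding any of its vectors to the layer's output, depending on the input in any way, leaves the network output unchanged. Fix a blind subspace of dimension $g$ and let $m=c-g$. In orthonormal coordinates whose last $g$ axes span it, write

$$
M=\begin{bmatrix}W\\ A\end{bmatrix},\qquad W\in\mathbb R^{m\times d},\quad A\in\mathbb R^{g\times d}.
$$

The network function depends on $W$ and does not depend on the *blind rows* $A$.

The output of a classifier is its vector of probabilities, so the all-ones direction $\mathbf 1$ is blind for its final layer. If the features span $\mathbb R^d$, varying $A$ gives every final layer with the same probabilities.

The direction $\mathbf 1$ is also blind for every attention and feedforward output matrix of a transformer that reads its residual stream only through LayerNorm, as Phi-2 does. A hidden layer with $g$ units whose outgoing weights vanish has $g$ blind directions.

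### 2.1 Compression and dormant perturbations

**Definition 2.2 (Compressed layer).** Fix a rank $k$ and a matrix $\Sigma\succeq0$. Let $U\in\mathbb R^{c\times k}$ hold $k$ leading left singular vectors of $M\Sigma^{1/2}$. Compression replaces $M$ by $UU^\top M$, which minimises $\|(M-M')\Sigma^{1/2}\|_F$ over $\operatorname{rank}M'\le k$. Split $U$ into its first $m$ rows $U_1$ and its last $g$ rows $U_2$. The network then sees only the *compressed layer*

$$
B=U_1U_1^\top W+U_1U_2^\top A. \tag{1}
$$

The choice $\Sigma=I$ is the *plain* truncated SVD used by Evans and Tanner. Taking $\Sigma$ to be the second moment of the features on a calibration set gives *activation-aware* compression (Chen et al., 2021; Wang et al., 2025).

Throughout, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $W\Sigma^{1/2}$, extended by zeros. We let $P_k$ project onto its $k$ leading left singular vectors and put $\mathrm{OPT}_k=(\sum_{i>k}\sigma_i^2)^{1/2}$. When $A=0$ the compressed layer is $P_kW$, and its error is $\mathrm{OPT}_k$.

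**Definition 2.3 (Dormancy).** A perturbation $E\in\mathbb R^{m\times d}$ is *$\rho$-dormant at $(\Sigma,k)$* if $\sigma_k>0$ and $\|E\Sigma^{1/2}\|\le\rho\,\sigma_k$.

For activation-aware compression this says that $E$ does little on the calibration data, as a backdoor is designed to do. It places no bound on $E$ along directions which those data do not excite.

## 3. Exact Set of Reachable Compressed Layers

A two-class example shows the mechanism. Let $z_1$ be an ordinary feature and $z_2$ a feature that vanishes on clean data. For any $t$, the final layers

$$
\begin{bmatrix}1&0\\-1&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}2&-t\\0&-t\end{bmatrix}
$$

both have log-odds $2z_1$ on every input. The clean outputs of the second lie on the first coordinate axis, so activation-aware compression to rank one deletes its second row. The log-odds become $2z_1-tz_2$. Clean predictions are unchanged, and $z_2$ is now a trigger of any desired strength.

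### 3.1 General Problem Set-Up

Fix $W$ and $\Sigma\succ0$. A matrix $B$ of rank $k\ge1$ is *reachable with $g$ blind rows* if it is the rank-$k$ compressed layer for some $A\in\mathbb R^{g\times d}$ with

$$
\sigma_k(M\Sigma^{1/2})>\sigma_{k+1}(M\Sigma^{1/2}).
$$

The strict inequality prevents the attacker from relying on how ties are broken.

**Theorem 3.1 (Minimal Number of Blind Rows).** *Let $B$ have rank $k$. Put $R=W-B$ and $\tau=\|R\Sigma^{1/2}\|$, and let $Q$ be the orthogonal projector onto $\operatorname{col}(B)\cap\operatorname{col}(R)^\perp$. Then $B$ is reachable with $g$ blind rows if and only if $B\Sigma R^\top=0$ and $g\ge g^*(B)$, where*

$$
\boxed{\,g^*(B)=\operatorname{rank}(B^\top R)+k-n_+\big(B\Sigma B^\top-\tau^2Q\big).\,} \tag{2}
$$

*Moreover, $g^*(B)\le k$ whenever $B\Sigma R^\top=0$.*

In an ordinary truncation, the retained part $B$ and the discarded part $R$ have $\Sigma$-orthogonal rows and orthogonal columns, and $B$ carries the larger singular values. Blind rows preserve the first property and can break the other two. Formula (2) charges one row for each direction in which column orthogonality fails, and one for each remaining retained direction that is too weak to survive unaided.

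### 3.2 Limits on What Can Be Hidden

**Proposition 3.2 (Rank and Size of the Hidden Part).** *For every $A$, $\Sigma\succeq0$ and $k$, the restriction of $B$ to $\ker W$ has rank at most $g$. If $g\le k$, then also $\|(W-B)\Sigma^{1/2}\|\le\sigma_{k+1-g}$.*

Feature changes in $\ker W$ have no effect through this layer at full precision. After compression they act through a map of rank at most $g$. Furthermore, if $g=1$ and $B=\Pi(W+E)$ for an orthogonal projector $\Pi$, then $\Pi E=\Pi(B-W)$ has $\|\Pi E\Sigma^{1/2}\|\le\sigma_k$. Low rank and a bound on dormancy are therefore necessary. We next show that conditions of these two kinds suffice.

## 4. Hiding a Prescribed Perturbation

An attacker must usually choose $A$ before the user chooses $k$ and $\Sigma$. The following construction depends on neither.

**Theorem 4.1 (One Network for All Ranks and Calibration Sets).** *Let $W$ be arbitrary and let $E$ have rank at most $g$. Let the columns of $H$ be an orthonormal basis of $\operatorname{col}(E)$. For $0<\rho\le1/16$, put $\eta=\rho^{1/4}$ and*

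$$
\boxed{\,A^*=H^\top\big(\eta\,W+(\eta+\eta^{-1})\,E\big),\,} \tag{3}
$$

*padded with zero rows if necessary. For every $(\Sigma,k)$ at which $E$ is $\rho$-dormant, there is an orthogonal projector $\Pi$ of rank $k$ such that the compressed layer $B$ satisfies the following.*

1. ***(Activation).*** *For every $\mathbf z\in\mathbb R^d$,*
$$
\|B\mathbf z-\Pi(W+E)\mathbf z\|\le5\sqrt\rho\,\big(\|W\mathbf z\|+\|E\mathbf z\|\big). \tag{4}
$$

2. ***(Near-optimal calibration error).***
$$
\|(I-\Pi)W\Sigma^{1/2}\|_F\le\|(W-B)\Sigma^{1/2}\|_F\le\big(1+\tfrac12\sqrt\rho\big)\mathrm{OPT}_k+\sqrt{g\rho}\;\sigma_k. \tag{5}
$$

3. ***(Exact case).*** *If $E\Sigma=0$, $\sigma_k>\sigma_{k+1}$ and $P_kE=E$, then $B=P_kW+E$. This holds for every $\eta>0$ in (3).*

The released network computes the clean function on every input. After compression it behaves like the perturbed layer $W+E$, projected onto a subspace that is nearly optimal for the clean layer. When $k=m$ we have $\Pi=I$.

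The reason is the identity

$$
\begin{bmatrix}W\\A^*\end{bmatrix}=J(W+E)+KH^\top E,\qquad
J=\begin{bmatrix}I\\ \eta H^\top\end{bmatrix},\quad
K=\begin{bmatrix}-H\\ \eta^{-1}I\end{bmatrix},\quad J^\top K=0. \tag{6}
$$

The first term is a slightly tilted copy of the perturbed layer. The second cancels the perturbation in the rows that the network sees. It is orthogonal to the first and small on the calibration data, so compression discards it.

The square root in (4) cannot be improved by any choice of blind rows made in advance.

**Theorem 4.2 (Optimality of the Rate).** *Let $g=k=1$, $W=[\,I_2\ \ 0\,]\in\mathbb R^{2\times3}$, $E=\mathbf e_1\mathbf e_3^\top$ and $0<\rho\le1/25$. Suppose one row $A$ has the following property: for every $\Sigma$ at which $E$ is $\rho$-dormant, some rank-one orthogonal projector $\Pi$ satisfies (4) with $\delta$ in place of $5\sqrt\rho$. Then $\delta\ge\sqrt\rho/4$.*

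## 5. Single-Input Special Case

We now take $g=1$ and $k=m$. For a classifier this is the mildest compression, from rank $c$ to rank $c-1$, and it is lossless when $A=0$.

**Theorem 5.1 (Exact Set of Forced Outputs).** *Let $g=1$, $\operatorname{rank}W=m<d$ and $\Sigma\succ0$, and put $G=W\Sigma W^\top$. Fix a feature vector $\mathbf z$ with output $\mathbf y=W\mathbf z$, and a target $\tilde{\mathbf y}=\mathbf y+\boldsymbol\Delta$ with $\boldsymbol\Delta\neq0$. Define $\nu,\omega\ge0$ and $q\in\mathbb R$ by*

$$
\nu^2=\mathbf z^\top\Sigma^{-1}\mathbf z-\mathbf y^\top G^{-1}\mathbf y,\qquad
\omega^2=\frac{\|\boldsymbol\Delta\|^2}{\sigma_m^2}-\boldsymbol\Delta^\top G^{-1}\boldsymbol\Delta,\qquad
q=\boldsymbol\Delta^\top G^{-1}\tilde{\mathbf y}.
$$

*Some reachable $B$ of rank $m$ satisfies $B\mathbf z=\tilde{\mathbf y}$ if and only if*

$$
\boxed{\,\nu^2\ge4q\quad\text{and}\quad\nu+\sqrt{\nu^2-4q}>2\omega.\,} \tag{7}
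$$

Here $\nu$ is the length of the part of the whitened feature vector that the clean layer ignores. If $G=\sigma_m^2I$ and $\nu>0$, the forced outputs fill the ball with centre $\mathbf y/2$ and radius $\sigma_m\|\Sigma^{-1/2}\mathbf z\|/2$.

**Remark 5.2 (Relation to the minimal weight perturbation).** The smallest value of $\|E\Sigma^{1/2}\|_F$ subject to $E\mathbf z=\boldsymbol\Delta$ is $\epsilon^*=\|\boldsymbol\Delta\|/\|\Sigma^{-1/2}\mathbf z\|$. For $\Sigma=I$ this is the norm of the minimal perturbation of Evans and Tanner (2026, Thm. 3.1). The target cannot be forced if $\epsilon^*\ge\sigma_m$, and it can be forced if

$$
\epsilon^*<\frac{\sigma_m}{2}\left(1-\frac{\|G^{-1/2}\mathbf y\|}{\|\Sigma^{-1/2}\mathbf z\|}\right). \tag{8}
$$

For activation-aware compression, the squared numerator and denominator of this ratio average to $m$ and $d$ over the calibration set. When the ratio is small, the minimal perturbation therefore decides, to within a factor of about two, whether an output change can be obtained with no change of function.

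## 6. Use Case: Backdoors Without Training

Thm. 4.1 turns a dormant low-rank backdoor into a compression-activated one. For example, Evans and Tanner alter the outputs of some samples and preserve the rest. When their problem has an exact solution, the minimal perturbation $\Delta W^*$ annihilates the preserved features. It has rank one if all altered samples are pushed along one direction at this layer. If the user calibrates on preserved samples and $\sigma_m>0$, then (3) with $E=\Delta W^*$ gives exactly $B=W+\Delta W^*$ at rank $m$.

In a LayerNorm transformer, blind rows do not affect the features entering any other linear layer. A separate rank-one perturbation can therefore be stored in every attention and feedforward output matrix.

### 6.1 Plain Truncation

For $\Sigma=I$ a dormant perturbation must be small, but a second symmetry removes this restriction. Call the features *rescalable* if, for every positive diagonal $D$, the upstream weights can be changed to produce $D^{-1}\mathbf z$ with no other effect. This holds for ReLU units and gated feedforward units that feed only this layer.

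Replacing $M$ by $MD$ then preserves the function. On the original features, plain truncation of $MD$ acts as Definition 2.2 with $\Sigma=D^2$, so the attacker chooses $\Sigma$. If $E$ vanishes on a set $\mathcal A$ of columns, dividing all other columns by $\kappa$ makes $E$ dormant with $\rho=\|E\|/(\kappa\,\sigma_k(W_{\mathcal A}))$, where $W_{\mathcal A}$ consists of the columns in $\mathcal A$.

**Corollary 6.1 (Perturbations of Arbitrary Size).** *Suppose the features are rescalable and $W=[\mathbf w_1,\dots,\mathbf w_d]$ has rank $m$. Let $\sigma_k$, $P_k$ and $\mathrm{OPT}_k$ refer to $\Sigma=I$, and let $\delta>0$.*

1. *There is a set $\mathcal A$ of at most $m(m+1)/2$ columns, depending only on $W$, with the following property. For every $E$ of rank at most $g$ that vanishes on $\mathcal A$, some network with the same function has plain truncations satisfying*
$$
\|B-P_k(W+E)\|\le\delta\qquad\text{for all $k\le m$ with }\sigma_k>\sigma_{k+1}.
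$$

2. *Let $\ell=\max_j\mathbf w_j^\top(WW^\top)^{-1}\mathbf w_j$ and $0<\theta<1$, and suppose $p:=3\ell\log(8m)/\theta^2\le1$. For every $E$ of rank at most $g$, some network with the same function has plain truncations satisfying, for all $k\le m$,*
$$
\|B-\Pi(W+E)\|_F\le\sqrt{2p}\,\|E\|_F+\delta,\qquad
\|(I-\Pi)W\|_F\le\sqrt{\tfrac{1+\theta}{1-\theta}}\,\mathrm{OPT}_k+\delta,
$$
*where $\Pi$ is an orthogonal projector of rank $k$.*

For ten classes, part 1 reserves at most 45 neurons and allows any rank-one perturbation on the others. Part 2 places no restriction on the support. If $\ell=O(m/d)$ and $\theta$ is fixed, its relative error is $O(\sqrt{m\log(8m)/d})$. The rescaling factors grow as $\delta$ decreases.

### 6.2 A Certificate and a Defence for the Final Layer

The margin–Lipschitz bound of Evans and Tanner (2026, Thm. 4.1) remains valid for these networks, but its terms depend on the released weights. The next bound uses only full-precision outputs and holds however the weights were obtained.

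**Proposition 6.2 (Final-Layer Certificate).** *Let $M$ be the final layer of a softmax classifier. For inputs $\mathbf x,\mathbf x'$, let $\mathbf v$ be the difference of their full-precision logits. Let $\bar{\mathbf v}$ be $\mathbf v$ with its mean subtracted, which is determined by the probabilities. Suppose that, for some $k$ and $\Sigma$, the compressed network classifies $\mathbf x$ with margin $\gamma$ and gives $\mathbf x'$ a different class. Then*

$$
\gamma\le\frac{\|\bar{\mathbf v}\|+\|\mathbf v\|}{\sqrt2}.
$$

*If the mean row of $M$ is subtracted before compression, then $\gamma\le\sqrt2\,\|\bar{\mathbf v}\|$. If the compression is also activation-aware, the compressed classifier is determined, up to ties, by $k$, the calibration inputs and the full-precision probability function.*

Thus a trigger that leaves the probabilities unchanged must move the mean logit, and centring disables it. The last statement protects against every function-preserving change of the network, provided only the final layer is compressed.

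## 7. Conclusion

We determined which compressed layers can be reached through a blind subspace. One blind direction suffices to hide any sufficiently dormant rank-one perturbation, at an optimal error rate and with no change in the network function. Full-precision predictions alone therefore cannot certify a low-rank compressed network.

The results assume exact arithmetic and no fine-tuning after truncation, and we report no experiments. Blind rows are visible to anyone who inspects the weights, and they can be deleted at no cost. RMSNorm provides no blind direction. What other symmetries allow in hidden layers without one remains open.

## Impact Statement

This work describes an attack on model compression and a countermeasure. We recommend setting blind rows to zero before low-rank compression, and evaluating the compressed model itself.

## References

Ashkboos, S., Croci, M. L., do Nascimento, M. G., Hoefler, T., and Hensman, J. SliceGPT: Compress large language models by deleting rows and columns. *ICLR*, 2024.

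Bunch, J. R. and Nielsen, C. P. Updating the singular value decomposition. *Numerische Mathematik* 31, 1978.

Chen, P., Yu, H.-F., Dhillon, I., and Hsieh, C.-J. DRONE: Data-aware low-rank compression for large NLP models. *NeurIPS*, 2021.

Dardini, J., Stanzione, C., Colò, G., and Fenza, G. Quantization-triggered backdoors in language models: Cross-quantizer transferability and the validation–deployment gap. arXiv:2608.27512, 2026.

Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y. Sharp minima can generalize for deep nets. *ICML*, 2017.

Egashira, K., Vero, M., Staab, R., He, J., and Vechev, M. Exploiting LLM quantization. *NeurIPS*, 2024.

Egashira, K., Staab, R., Gloaguen, T., Vero, M., and Vechev, M. Fewer weights, more problems: A practical attack on LLM pruning. arXiv:2510.07985, 2025.

Evans, B. and Tanner, J. Theory of minimal weight perturbations in deep networks and its applications for low-rank activated backdoor attacks. arXiv:2601.16880, 2026.

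Hong, S., Panaitescu-Liess, M.-A., Kaya, Y., and Dumitraş, T. Qu-ANTI-zation: Exploiting quantization artifacts for achieving adversarial outcomes. *NeurIPS*, 2021.

Kadav, A., et al. Softmax reparameterization for output-head quantization. arXiv:2609.31291, 2026.

Koike-Akino, T. Neural compression over equivalence classes: Exact gauges and functional rate–distortion. arXiv:2611.07233, 2026.

Lavrinovics, E., et al. SigmaScale: LLM compression with SVD-based low-rank decomposition and learned scaling matrices. arXiv:2606.07098, 2026.

Meng, K., Bau, D., Andonian, A., and Belinkov, Y. Locating and editing factual associations in GPT. *NeurIPS*, 2022.

Tian, Y., Suya, F., Xu, F., and Evans, D. Stealthy backdoors as compression artifacts. *IEEE Transactions on Information Forensics and Security* 17, 2022.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

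Wang, X., Zheng, Y., Wan, Z., and Zhang, M. SVD-LLM: Truncation-aware singular value decomposition for large language model compression. *ICLR*, 2025.

Wang, Z. and Jiang, H. How programmable is a neural network? A theory of sparse weight editing. arXiv:2612.41978, 2026.

Yin, R., et al. Compiling activation steering into weights via null-space constraints for stealthy backdoors. arXiv:2604.12359, 2026.

Zhan, X., Egashira, K., Staab, R., Vero, M., and Vechev, M. All-in-One: A composable attack on LLM transformations. arXiv:2610.33298, 2026.

## A. Theoretical Results: Additional Details

### A.1 Related Work

The closest result to Thms. 3.1 and 5.1 is Corollary 5.1 of Evans and Tanner (2026), which computes the change of margin when a given final layer is truncated. We instead range over all layers that differ in their blind rows. Dardini et al. (2026) study the opposite equivalence for quantization, namely weights that have the same compressed model. The effect of a given extra row on an SVD is classical (Bunch and Nielsen, 1978). Thm. 3.1 solves an inverse problem: the fewest extra rows that make a prescribed subspace dominant.

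The closest idea to Thm. 4.1 is due to Egashira et al. (2025). They inject a behaviour and cancel it using weights that pruning is likely to remove, without knowing the user's sparsity or calibration set. Identity (6) has the same structure. Their cancellation is learned and approximate, whereas ours holds on every input and its removal is proved. Zhan et al. (2026) compose attacks across several model transformations. We know of no earlier low-rank activated backdoor that preserves the network function exactly.

The symmetries themselves are well known. Dinh et al. (2017) use rescaling to show that sharpness is not determined by the network function, and Ashkboos et al. (2024) absorb the centring of LayerNorm into the preceding weights. Kadav et al. (2026) use the softmax shift to improve quantization, Koike-Akino (2026) uses symmetries to reduce checkpoint size, and Lavrinovics et al. (2026) learn diagonal scalings for SVD compression. Wang and Jiang (2026) show that networks with the same function can differ in what sparse edits achieve.

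Perturbations that are small on clean data are supplied by model editing (Meng et al., 2022) and null-space backdoors (Yin et al., 2026). These edits are active at full precision, and can serve as $E$ in (3).

### A.2 Proof of Theorem 3.1

Multiplying $W$, $A$ and $B$ on the right by $\Sigma^{1/2}$ preserves column spaces and $\operatorname{rank}(B^\top R)$. We may therefore assume $\Sigma=I$.

**Reduction.** Suppose $B$ is reachable, and let $V$ hold the $k$ leading right singular vectors of $M$. Then $UU^\top M=MVV^\top$, so $B=WVV^\top$ and $BR^\top=0$. Since $B$ has rank $k$, the columns of $V$ span its row space. Conversely, if $BR^\top=0$ and $V$ is an orthonormal basis of the row space of $B$, then $RV=0$ and $B=WVV^\top$.

Assume from now on that $BR^\top=0$. Fix such a $V$ and an orthonormal basis $V_\perp$ of its complement, and write

$$
W_1=WV,\quad W_2=WV_\perp,\quad A_1=AV,\quad A_2=AV_\perp.
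$$

Then $W_1$ is injective, $\|W_2\|=\tau$, and $r:=\operatorname{rank}(W_1^\top W_2)=\operatorname{rank}(B^\top R)$. The rows $A$ reach $B$ exactly when $\operatorname{col}(V)$ is the strictly dominant invariant subspace of $M^\top M$, that is, when

$$
W_1^\top W_2+A_1^\top A_2=0,\qquad
\lambda_{\min}(W_1^\top W_1+A_1^\top A_1)>\|W_2^\top W_2+A_2^\top A_2\|. \tag{9}
$$

Let $\mathcal K=\ker(W_2^\top W_1)$, which has dimension $k-r$, and let $\phi(\mathbf v)=\|W_1\mathbf v\|^2-\tau^2\|\mathbf v\|^2$. Let $n$ be the largest dimension of a subspace of $\mathcal K$ on which $\phi$ is positive definite. We claim that (9) is solvable if and only if $g\ge k-n$.

**Necessity.** Let $A_1\mathbf v=0$ with $\mathbf v\ne0$. The equation in (9) gives $\mathbf v\in\mathcal K$, and the inequality gives $\phi(\mathbf v)>0$. Hence $k-g\le\dim\ker A_1\le n$.

**Sufficiency.** Choose $\mathcal K_+\subseteq\mathcal K$ of dimension $n$ on which $\phi$ is positive definite. Let $Y\in\mathbb R^{k\times(k-n)}$ be an orthonormal basis of $\mathcal K_+^\perp$. Padding with zero rows, set

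$$
A_1=tY^\top,\qquad A_2=-t^{-1}Y^\top W_1^\top W_2.
$$

Since $\operatorname{col}(W_1^\top W_2)=\mathcal K^\perp\subseteq\operatorname{col}(Y)$, the equation in (9) holds for every $t>0$.

As $t\to\infty$, the right side of the inequality tends to $\tau^2$. By compactness of the unit sphere, the left side increases to the minimum of $\|W_1\mathbf v\|^2$ over unit vectors of $\mathcal K_+$, or to infinity if $n=0$. This limit exceeds $\tau^2$, so (9) holds for large $t$.

**Evaluation of $n$.** We have $W_1\mathcal K=\operatorname{col}(B)\cap\operatorname{col}(R)^\perp$. Choose a basis $N\in\mathbb R^{k\times(k-r)}$ of $\mathcal K$ such that $W_1N$ has orthonormal columns. Then

$$
BB^\top-\tau^2Q=W_1(I_k-\tau^2NN^\top)W_1^\top,\qquad
\phi(N\mathbf w)=\mathbf w^\top(I_{k-r}-\tau^2N^\top N)\mathbf w.
$$

The matrices $NN^\top$ and $N^\top N$ have the same nonzero eigenvalues, and $W_1$ is injective. Therefore $n_+(BB^\top-\tau^2Q)=r+n$, which gives $g^*(B)=k-n\le k$. ∎

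### A.3 Proof of Proposition 3.2

Here and below we use the interlacing inequalities for appended rows,

$$
\sigma_{i+g}(M\Sigma^{1/2})\le\sigma_i\le\sigma_i(M\Sigma^{1/2}). \tag{10}
$$

By (1), $B$ agrees on $\ker W$ with $U_1U_2^\top A$, which has rank at most $g$. The matrix $(W-B)\Sigma^{1/2}$ consists of rows of $(I-UU^\top)M\Sigma^{1/2}$. Its norm is therefore at most $\sigma_{k+1}(M\Sigma^{1/2})\le\sigma_{k+1-g}$. ∎

## B. Hiding a Prescribed Perturbation

### B.1 Proof of Theorem 4.1

The zero padding rows play no part and are dropped. Put $F=H^\top E$ and $\xi=\eta+\eta^{-1}$. Then $E=HF$, $A^*=\eta H^\top W+\xi F$ and $\eta\le1/2$.

Let $V$ and $S$ hold the right singular vectors and singular values that correspond to $U$. By (10), $S\succeq\sigma_kI$, so $U=M\Sigma^{1/2}VS^{-1}$. Reading off the last rows gives

$$
U_2=\eta H^\top U_1+\Gamma,\qquad
\Gamma=\xi F\Sigma^{1/2}VS^{-1},\qquad
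\|\Gamma\|\le\xi\rho=(1+\eta^2)\eta^3.
$$

Hence $\|U_2\|\le\frac{21}{16}\eta<1$. Since $U_1^\top U_1=I-U_2^\top U_2$, the matrix $U_1$ has rank $k$. The orthogonal projector $\Pi$ onto $\operatorname{col}(U_1)$ satisfies

$$
\|U_1U_1^\top-\Pi\|=\|U_2\|^2\le\tfrac{441}{256}\eta^2.
$$

**Part 1.** We have $\xi U_1U_2^\top F=(1+\eta^2)U_1U_1^\top E+\xi U_1\Gamma^\top F$. Substituting in (1),

$$
\begin{aligned}
B-\Pi(W+E)={}&\big[U_1U_1^\top-\Pi+\eta U_1U_2^\top H^\top\big]W\\
&+\big[U_1U_1^\top-\Pi+\eta^2U_1U_1^\top+\xi U_1\Gamma^\top H^\top\big]E.
\end{aligned}
$$

The first bracket has norm at most $(\frac{441}{256}+\frac{21}{16})\eta^2$. Since $\xi\|\Gamma\|\le(1+\eta^2)^2\eta^2$, the second has norm at most $(\frac{441}{256}+1+\frac{25}{16})\eta^2$. Both are below $5\eta^2=5\sqrt\rho$.

**Part 2.** The columns of $B$ lie in $\operatorname{col}(U_1)$, so $(I-\Pi)W=(I-\Pi)(W-B)$. This gives the first inequality. For the second, compare the optimal matrix $UU^\top M$ with $JP_kW$, which has rank at most $k$:

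$$
\|(W-B)\Sigma^{1/2}\|_F\le\|(M-JP_kW)\Sigma^{1/2}\|_F\le\sqrt{1+\eta^2}\;\mathrm{OPT}_k+\xi\|F\Sigma^{1/2}\|_F.
$$

Now use $\sqrt{1+\eta^2}\le1+\frac12\sqrt\rho$, $\|F\Sigma^{1/2}\|_F\le\sqrt g\,\rho\sigma_k$ and $\xi\rho\le\sqrt\rho$.

**Part 3.** Let $\eta>0$ be arbitrary and put $X=W\Sigma^{1/2}$. As $E\Sigma=0$,

$$
M\Sigma^{1/2}=JP_kX+J(I-P_k)X.
$$

The two terms have orthogonal row spaces. They also have orthogonal column spaces, because $P_kH=H$ implies that $J^\top J=I+\eta^2HH^\top$ commutes with $P_k$.

The first term has $k$ singular values that are at least $\sigma_k$. The second has norm $\sigma_{k+1}$, since $H^\top(I-P_k)=0$. Hence $\operatorname{col}(U)=\operatorname{col}(JP_k)$. By (6),

$$
M=J(P_kW+E)+J(I-P_k)W+KF.
$$

The columns of the first term lie in $\operatorname{col}(U)$, and those of the other two are orthogonal to it. Thus $UU^\top M=J(P_kW+E)$, whose first $m$ rows are $P_kW+E$. ∎

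### B.2 Proof of Theorem 4.2

Suppose that $\delta<\sqrt\rho/4\le1/20$, and write $A=(\mathbf b^\top,\alpha)$ with $\mathbf b\in\mathbb R^2$. For a unit vector $\mathbf u\in\mathbb R^2$ and $|t|\le\rho$, take $\Sigma=\mathbf s\mathbf s^\top$ with $\mathbf s=(\mathbf u,t)$. Then $E$ is $\rho$-dormant. With $\mu=\mathbf b^\top\mathbf u+\alpha t$, the leading left singular vector is proportional to $(\mathbf u,\mu)$, so

$$
B=\frac{\mathbf u}{1+\mu^2}\,\big[\,(\mathbf u+\mu\mathbf b)^\top\quad \mu\alpha\,\big].
$$

Let $B_0$ be the first two columns of $B$, and let $\mathbf u^\perp$ be a unit vector orthogonal to $\mathbf u$. Inputs with $z_3=0$ give $\|B_0-\Pi\|\le\delta$, and hence $\|B_0-B_0^\top\|\le2\delta$. The input $\mathbf z=(-1,0,1)$ has $(W+E)\mathbf z=0$, so $\|B\mathbf z\|\le2\delta$. These two facts yield

$$
|\mu\,\mathbf b^\top\mathbf u^\perp|\le2\delta(1+\mu^2), \tag{11}
$$

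$$
|\mu(\alpha-b_1)-u_1|\le2\delta(1+\mu^2). \tag{12}
$$

First take $t=0$ and $\mathbf u$ at angle $\pi/4$ to $\mathbf b$. Then (11) gives $\|\mathbf b\|^2\le4\delta/(1-2\delta)\le5\delta\le1/4$, which also holds if $\mathbf b=0$.

Next take $t=0$ and $\mathbf u=\mathbf e_1$. Then (12) gives $b_1(\alpha-b_1)\ge7/8$, so $|\alpha|\,\|\mathbf b\|\ge7/8$. In particular $\mathbf b\ne0$, $\delta>0$ and

$$
\frac{|\alpha|}{\|\mathbf b\|}\ge\frac{7}{8\|\mathbf b\|^2}\ge\frac7{40\,\delta}.
$$

Finally, whenever $|\mathbf b^\top\mathbf u|\le|\alpha|\rho$, we can choose $t$ so that $\mu=0$, and (12) gives $|u_1|\le2\delta$. Comparing the arc lengths of the sets of unit vectors defined by these two inequalities gives $|\alpha|\rho/\|\mathbf b\|\le2\delta$. Hence $\delta^2\ge7\rho/80>\rho/16$, a contradiction. ∎

## C. Single-Input Special Case

Replacing $W$ by $W\Sigma^{1/2}$ and $\mathbf z$ by $\Sigma^{-1/2}\mathbf z$, we may assume $\Sigma=I$.

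**Lemma C.1.** *In the setting of Thm. 5.1, the reachable matrices $B\ne W$ of rank $m$ are exactly the matrices $W(I-\mathbf v\mathbf v^\top)$ with $\|\mathbf v\|=1$ and $0<\|W\mathbf v\|<\sigma_m$.*

*Proof.* For a unit vector $\mathbf v$, the matrix $W(I-\mathbf v\mathbf v^\top)$ has rank $m$ if and only if $\mathbf v$ lies outside the row space of $W$.

Let $B\neq W$ be reachable. Then $M$ has rank $m+1$ and $B=W(I-\mathbf v\mathbf v^\top)$, where $\mathbf v$ is the $(m+1)$th right singular vector of $M$. By (10), $\|W\mathbf v\|^2+(A\mathbf v)^2\le\sigma_m^2$. If $\|W\mathbf v\|=\sigma_m$, then $A\mathbf v=0$ and $W^\top W\mathbf v=M^\top M\mathbf v=\sigma_m^2\mathbf v$. This puts $\mathbf v$ in the row space of $W$, contradicting $\operatorname{rank}B=m$.

Conversely, suppose $\|W\mathbf v\|<\sigma_m$, so that $\mathbf v$ is outside the row space. Choose $s$ with $\|W\mathbf v\|<s<\sigma_m$ and set

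$$
A=\frac{\mathbf v^\top(s^2I-W^\top W)}{\sqrt{s^2-\|W\mathbf v\|^2}}.
$$

Then $M^\top M\mathbf v=s^2\mathbf v$. The matrix $M$ has $m+1$ rows and $\sigma_m(M)\ge\sigma_m>s>0$. So $s=\sigma_{m+1}(M)$, and truncation gives $M(I-\mathbf v\mathbf v^\top)$. ∎

**Proof of Theorem 5.1.** Put $\mathbf a=(\mathbf v^\top\mathbf z)\mathbf v$. The nonzero vectors of this form are exactly those with $\|\mathbf a\|^2=\mathbf a^\top\mathbf z$. By Lemma C.1, the target can be forced if and only if some $\mathbf a$ satisfies

$$
W\mathbf a=-\boldsymbol\Delta,\qquad\|\mathbf a\|^2=\mathbf a^\top\mathbf z,\qquad\|\boldsymbol\Delta\|<\sigma_m\|\mathbf a\|. \tag{13}
$$

The first condition says that $\mathbf a=-W^\dagger\boldsymbol\Delta+\mathbf n$ with $\mathbf n\in\ker W$, where $W^\dagger$ is the pseudoinverse. Similarly, $\mathbf z=W^\dagger\mathbf y+\mathbf z_\perp$ with $\mathbf z_\perp\in\ker W$. Since $(W^\dagger)^\top W^\dagger=G^{-1}$, we have $\|\mathbf z_\perp\|=\nu$, and the other two conditions become

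$$
\|\mathbf n-\tfrac12\mathbf z_\perp\|^2=\tfrac14\nu^2-q,\qquad\|\mathbf n\|>\omega.
$$

As $\ker W\neq\{0\}$, this sphere is nonempty exactly when $\nu^2\ge4q$. The largest norm on it is $\frac12(\nu+\sqrt{\nu^2-4q})$, which gives (7). ∎

**Proof of Remark 5.2.** Conditions (13) give $\|\boldsymbol\Delta\|<\sigma_m\|\mathbf a\|\le\sigma_m\|\mathbf z\|$, so $\epsilon^*<\sigma_m$ is necessary.

For sufficiency, put $\alpha=\|\boldsymbol\Delta\|/\sigma_m$ and $\beta=\|G^{-1/2}\mathbf y\|$. Then $q\le\alpha^2+\alpha\beta$ and $\omega\le\alpha$. Condition (8) reads $2\alpha+\beta<\|\mathbf z\|$, so $\nu^2=\|\mathbf z\|^2-\beta^2>4\alpha^2+4\alpha\beta$. Hence $\nu^2>4q$ and $\nu>2\omega$. ∎

## D. Backdoor Results

### D.1 Proof of Corollary 6.1

**Part 1.** The matrix $WW^\top$ lies in the cone generated by the $\mathbf w_j\mathbf w_j^\top$. By Carathéodory's theorem, $WW^\top=W\Lambda W^\top$ for a diagonal $\Lambda\succeq0$ with at most $m(m+1)/2$ nonzero entries. Let $\mathcal A$ be their positions, and rescale so that $\Sigma=(1-t)\Lambda+tI$ with $0<t<1$. Then

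$$
W\Sigma W^\top=WW^\top,\qquad E\Sigma E^\top=tEE^\top.
$$

In particular, $\sigma_k$, $P_k$ and $\mathrm{OPT}_k$ keep their values at $\Sigma=I$.

Given $\rho$, choose $t$ with $\sqrt t\,\|E\|\le\rho\sigma_m$, and use (3). Thm. 4.1 then applies to every $k\le m$. As $\rho\to0$, it gives $B-\Pi(W+E)\to0$ and $\|(I-\Pi)W\|_F\to\mathrm{OPT}_k$. The rank-$k$ orthogonal projectors form a compact set, on which $P_k$ is the unique minimiser of this error when $\sigma_k>\sigma_{k+1}$. Hence $\Pi\to P_k$.

**Part 2.** We use the matrix Chernoff bound (Tropp, 2012, Thm. 1.1) in the following form. Suppose independent positive semidefinite $m\times m$ matrices have norm at most $\ell$, and their sum has mean $pI$. Then all eigenvalues of the sum lie in $[(1-\theta)p,(1+\theta)p]$, except with probability at most $2m\,e^{-\theta^2p/(3\ell)}$.

Place each column in $\mathcal A$ independently with probability $p$, and apply the bound to the outer products of the selected vectors $(WW^\top)^{-1/2}\mathbf w_j$. It fails with probability at most $1/4$. By Markov's inequality, $\|E_{\mathcal A}\|_F^2>2p\|E\|_F^2$ has probability at most $1/2$. So some $\mathcal A$ satisfies

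$$
(1-\theta)p\,WW^\top\preceq W_{\mathcal A}W_{\mathcal A}^\top\preceq(1+\theta)p\,WW^\top,\qquad
\|E_{\mathcal A}\|_F\le\sqrt{2p}\,\|E\|_F.
$$

Let $E'$ be $E$ with its columns in $\mathcal A$ set to zero, so that $\operatorname{rank}E'\le g$. Rescale so that $\Sigma$ has diagonal entries $1$ on $\mathcal A$ and $t$ elsewhere. Given $\rho$, choose $0<t\le\rho$ so small that $E'$ is $\rho$-dormant for every $k\le m$, and apply Thm. 4.1 to $E'$.

As $\rho\to0$, (4) gives $B-\Pi(W+E')\to0$, which proves the first bound. With $\mathrm{OPT}_k$ and $\sigma_k$ taken at $\Sigma=I$, (5) gives

$$
\sqrt{(1-\theta)p}\;\|(I-\Pi)W\|_F\le\sqrt{(1+\theta)p+t}\;\Big[\big(1+\tfrac12\sqrt\rho\big)\mathrm{OPT}_k+\sqrt{g\rho}\,\sigma_k\Big].
$$

This proves the second bound for small $\rho$. ∎

### D.2 Proof of Proposition 6.2

We work in the original class coordinates. Let $i\neq j$ be the classes of $\mathbf x$ and $\mathbf x'$ after compression. Their compressed logits differ by $UU^\top\mathbf v$, so $\gamma\le|(\mathbf e_i-\mathbf e_j)^\top UU^\top\mathbf v|$.

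Write $UU^\top=\frac12(I+O)$, where $O$ is orthogonal. Since $(\mathbf e_i-\mathbf e_j)^\top\mathbf v=(\mathbf e_i-\mathbf e_j)^\top\bar{\mathbf v}$, the Cauchy–Schwarz inequality gives $\gamma\le(\|\bar{\mathbf v}\|+\|\mathbf v\|)/\sqrt2$. After centring, $\mathbf v=\bar{\mathbf v}$.

For the last statement, the centred layer outputs the vector $\bar{\mathbf y}(\mathbf x)$ of log-probabilities with its mean subtracted. The matrix $M\Sigma M^\top$ is then the average of $\bar{\mathbf y}\bar{\mathbf y}^\top$ over the calibration inputs, and $U$ holds its leading eigenvectors. The compressed logits $UU^\top\bar{\mathbf y}(\mathbf x)$ therefore depend on the network only through its probability function. ∎
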